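# Fixed-Design Guarantees under Arbitrary Random Design

Claude

*Autonomous unpublished manuscript*

## Abstract

Many risk bounds in nonparametric regression control the error only at the observed inputs. We determine what it costs to turn such a bound into a guarantee at a fresh input, with no assumption on the covariate law or the noise. For a convex class we introduce the box capacity $D_n$, the largest squared radius of a coordinate box whose vertices the class approximates on average. Its order does not depend on the approximation threshold. Every estimator with in-sample risk $\rho^2$ at sample size $n$ can be converted, as a black box and from $2n$ observations, into a predictor with risk at most $9\rho^2+24D_n/n$. The additive term is optimal up to a universal constant for every convex class whose members agree at some point. For an arbitrary class, the pointwise median of three independent runs of a proper estimator has risk at most $3(\rho+6\mathfrak R_n)^2$, where $\mathfrak R_n$ is the worst-case Rademacher complexity. This avoids the factor $\log^3 n$ in the standard general bound. Under Gaussian noise of any level, the random-design minimax risk of the same convex classes is the fixed-design risk plus the noiseless risk. This holds within one logarithm in general, and within constants under a regularity condition.

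## 1 Introduction

Regression is best understood when the design is fixed. The regression function is then a vector in Euclidean space, and convex geometry describes both the least-squares risk and the minimax risk (Chatterjee, 2014; Neykov, 2023). These results measure the error at the training inputs. Prediction requires accuracy at an input that has not been observed.

The two kinds of error can be very different. An estimator may fit the target at every sampled point and still be wrong on a region that the sample has missed. The discrepancy matters most when the noise is small relative to the range of the class, as in nearly noiseless problems and in models with many components. The two settings are therefore usually analyzed separately (Kharel et al., 2026, Appendix A.7), and a direct transfer can destroy a fast rate (Li et al., 2026, Appendix I).

The usual bridge is a uniform comparison between empirical and population norms. Without assumptions on the covariates, such a comparison must in general lose a logarithm. A learner, however, need not return the original estimator. This raises the question studied here: *what is the smallest price at which an in-sample guarantee can be converted into an out-of-sample guarantee?*

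We treat the in-sample estimator as a black box. The observations are independent and identically distributed, and nothing else is assumed about them. A reduction may multiply the in-sample risk by a constant and add a term that depends only on the class and the sample size. We call the smallest such term the price.

For convex classes, we determine the price up to a constant. It is the energy of the largest random-sign signal, with freely chosen amplitudes, of which the class can fit a fixed fraction, divided by the sample size. It is at most a constant times the squared Rademacher complexity and can be of strictly smaller order.

### 1.1 Related Work

**Comparing empirical and population norms.** Local Rademacher complexities give norm comparisons for bounded classes (Bartlett et al., 2005). The closest general result to ours is that of Srebro et al. (2010), whose additive term is $\mathfrak R_n^2\log^3n$. Rakhlin et al. (2017) use comparisons of this kind to obtain rates from empirical entropy. Logarithm-free bounds are available under small-ball conditions (Mendelson, 2015), for Gaussian covariates (Zhou et al., 2021), and for norm balls that admit mirror descent (Kivinen et al., 2006; Srebro et al., 2010). Foster et al. (2024) study the related black-box conversion of offline estimators into online ones.

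Our results require none of this structure. To our knowledge, they give the first logarithm-free transfer in terms of Rademacher complexity for arbitrary classes, and the first class-by-class characterization of the price.

**Voting and improper prediction.** Aden-Ali et al. (2024) show that the majority of three consistent classifiers is optimal in expectation. We borrow their idea of working with the pointwise error averaged over the training sample. Høgsgaard et al. (2026) study the median of three interpolators under a cutoff loss. Bartlett and Long (1998) and Attias et al. (2023) analyze realizable regression through scale-sensitive dimensions. Squared loss requires control of all error scales at once, which we obtain by using the averaged error as a weight. We also use two established devices: adding the query point to the sample (Forster and Warmuth, 2002; Mourtada and Gaïffas, 2022) and offset symmetrization (Liang et al., 2015).

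**Minimax risk and coordinate geometry.** Local entropy characterizes the minimax risk of convex classes in fixed design (Neykov, 2023). It also does so for a given covariate law under boundedness or moment conditions (Prasadan and Neykov, 2024). We identify an additional term that appears when the law is arbitrary and the noise may vanish. Our geometric arguments are related to those of Elton (1983) and Mendelson and Vershynin (2003), who extract coordinate cubes from large Rademacher averages. They use random coordinate selection as in Bourgain and Tzafriri (1987).

### 1.2 Overview of Results

**A logarithm-free transfer for every class.** The pointwise median of three runs of any proper estimator pays only $O(\mathfrak R_n^2)$. The procedure needs no knowledge of the class.

**The exact price for convex classes.** The box capacity is invariant, up to constants, under a change of its threshold. A localized version of the median attains the price $D_n/n$ at a loose threshold, while a lower bound holds at a tight one. Threshold invariance makes the two match.

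**Fixed and random design under Gaussian noise.** The two minimax risks of a convex class have the same order when the noise dominates its range. At lower noise, we compare their difference with the risk of the noiseless problem.

### 1.3 Organization

Section 2 defines reductions and their price. Section 3 develops the transfer theory and evaluates the price in four examples. Section 4 treats Gaussian noise, and Section 5 concludes. The appendices contain the proofs.

## 2 Preliminaries

This section fixes the notation, defines the two risks, and specifies what a reduction may do.

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean norm and $\|g\|_P^2=\int g^2\,dP$. The vector $\varepsilon$ consists of independent uniform signs, and $\varepsilon b$ is a coordinatewise product. The letters $c,C$ denote positive universal constants. The relation $\asymp$ denotes equality up to constant factors.

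Let $F$ be a nonempty class of real functions on $\mathcal X$. For $x\in\mathcal X^m$, with repetitions allowed, put $f_x=(f(x_1),\dots,f(x_m))$. Let $F_x$ be the closure of $\{f_x:f\in F\}$. As is customary, the suprema and estimators below are taken to be measurable in the inputs, which is automatic when $\mathcal X$ is countable.

The worst-case Rademacher complexity is
$$
\mathfrak R_n=\sup_{x\in\mathcal X^n}\mathbb E\sup_{f\in F}\frac1n\sum_{i=1}^n\varepsilon_if(x_i).
$$
Points $x_1,\dots,x_k$ are $\gamma$-shattered if there is $w\in\mathbb R^k$ such that, for every sign vector $\varepsilon$, some $f\in F$ satisfies $\varepsilon_i(f(x_i)-w_i)\ge\gamma$ for all $i$. Let $\gamma_k$ be the supremum of the $\gamma>0$ for which $k$ points are $\gamma$-shattered, with $\gamma_k=0$ if there are none.

We call $F$ *anchored* if all its members agree at some point $x_0$. This property is used only in lower bounds, where $x_0$ serves as an uninformative input. Any class becomes anchored after one such point is added to its domain.

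### 2.2 In-sample and out-of-sample risk

An *instance* consists of a target $f\in F$ and a law for an observation $(X,Y)$. The marginal law of $X$ is denoted by $P$. We impose no relation between $Y$ and $f(X)$.

An in-sample estimator $T$ maps $n$ independent observations to a vector in $\mathbb R^n$. Its *in-sample risk* is
$$
\mathbb E\,\frac1n\sum_{i=1}^n\bigl(T_i-f(X_i)\bigr)^2.
$$
A fixed-design bound that holds for every design bounds this risk by conditioning. The estimator is *proper* if it returns a member of $F$, evaluated at the inputs. The *out-of-sample risk* of a predictor $\widehat f$ is $\mathbb E\|\widehat f-f\|_P^2$. Predictors may be randomized and need not belong to $F$.

### 2.3 Reductions and their price

A *reduction* knows $F$, receives $2n$ independent observations, and may call $T$ on inputs of its choice.

**Definition 1 (Price).** For $\Lambda>0$, the price $\tau_n(F,\Lambda)$ is the infimum of all $\tau\ge0$ with the following property. For each $\rho\ge0$ there is a reduction such that
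$$
\mathbb E\|\widehat f-f\|_P^2\le\Lambda\rho^2+\tau
$$
for every $T$ and every instance on which $T$ has in-sample risk at most $\rho^2$.

Allowing the reduction to know $\rho$ strengthens our lower bound. Our procedures do not use $\rho$.

## 3 Black-Box Transfer under Arbitrary Random Design

We first recall the uniform benchmark and remove its logarithm. We then introduce the box capacity, establish its threshold invariance, and show that it determines the price.

### 3.1 The benchmark and its logarithm-free form

Suppose that $|g-f|\le\Delta$ for all $g\in F$. Theorem 1 of Srebro et al. (2010), applied to noiseless labels, gives with probability at least $1-\delta$, for all $g\in F$,
$$
\|g-f\|_P^2\le\frac2n\sum_{i=1}^n\bigl(g(X_i)-f(X_i)\bigr)^2+C\left(\mathfrak R_n^2\log^3n+\frac{\Delta^2\log(1/\delta)}n\right).
$$
Some logarithm is necessary in such a uniform statement. Let $F$ be the $\ell_1$ unit ball on $\lceil2n/\log n\rceil$ equally likely points, and let $f=0$. Then $\mathfrak R_n^2\le1/n$. With probability tending to one some point is unobserved, and its indicator has empirical error zero and population error of order $(\log n)/n$.

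**Theorem 1 (Median of three).** Let $F$ be arbitrary, and let a proper estimator have in-sample risk at most $\rho^2$. Let $g_1,g_2,g_3$ be its outputs on three independent samples of size $n$. Their pointwise median $\widehat f$ satisfies
$$
\mathbb E\|\widehat f-f\|_P^2\le3(\rho+6\mathfrak R_n)^2.
$$

**Remark 1.** A single run may make large errors, but independent runs rarely make them at the same input. In particular, every class can be learned from noiseless data at the rate $O(\mathfrak R_n^2)$. See Appendix A.2 for the proof.

### 3.2 Box capacity and its threshold invariance

The vectors $w+\varepsilon b$ are the vertices of a coordinate box with center $w$ and radius $\|b\|$.

**Definition 2 (Box capacity).** For $0\le\eta<1$, let $D_n(\eta)$ be the supremum of $\|b\|^2$ over all $m\le n$, $x\in\mathcal X^m$ and $w,b\in\mathbb R^m$ such that
$$
\mathbb E\operatorname{dist}(w+\varepsilon b,F_x)^2\le\eta\|b\|^2. \tag{1}
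$$

When $\eta$ is close to one, the class has to explain only a small part of the random signal. When $\eta$ is close to zero, it has to reproduce nearly all of it.

**Lemma 2 (Threshold invariance).** If $F$ is convex and $0<\eta'\le\eta<1$, then
$$
\frac{\eta'(1-\eta)^3}{16}\,D_n(\eta)\le D_n(\eta')\le D_n(\eta).
$$

**Remark 2.** Averaging over the signs outside a sparse random set of coordinates turns a weak correlation into an almost exact fit. The argument is in Appendix A.3.

All thresholds in $(0,1)$ thus give the same order. We fix
$$
D_n:=D_n(47/48).
$$

### 3.3 The optimal reduction and its sharpness

The main ingredient is a learner that tolerates arbitrary label errors.

**Theorem 3 (Learning from inexact labels).** Let $F$ be convex. There is a learner which, given $n$ independent copies of an arbitrary pair $(X,Z)\in\mathcal X\times\mathbb R$, satisfies for every $f\in F$
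$$
\mathbb E\|\widehat f-f\|_P^2\le9\,\mathbb E\bigl(Z-f(X)\bigr)^2+\frac{24D_n}n.
$$

**Remark 3.** The learner repeatedly improves a pilot predictor. At each stage it takes the median of three least-squares fits, each pulled toward the pilot on a set of unlabeled points that includes the query. Training takes $O(n\log n)$ weighted Euclidean projections onto sets $F_x$, and a prediction takes $O(\log n)$ more. Appendix A.4 gives the construction and its analysis.

An in-sample estimator can be made to supply labels of this kind. This yields our main result.

**Theorem 4 (The price of random design).** Let $F$ be convex.

1. There is a reduction which converts every estimator with in-sample risk at most $\rho^2$ into a predictor with out-of-sample risk at most $9\rho^2+24D_n/n$.
2. If $F$ is anchored, then for every $\Lambda\ge9$,
$$
\frac c\Lambda\,\frac{D_n}n\le\tau_n(F,\Lambda)\le24\,\frac{D_n}n.
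$$

**Remark 4.** The characterization holds separately for each class and each sample size. The lower bound remains valid if all instances are required to satisfy $\mathbb E[Y\mid X]=f(X)$. The anchor excludes degenerate cases such as a class of constants, for which every input is equally informative. Both parts are proved in Appendix A.5.

### 3.4 Comparison with classical complexities

**Proposition 5.** For every convex class,
$$
\max_{k\le n}k\gamma_k^2\le D_n(0)\le D_n\le C\min\Bigl\{n\mathfrak R_n^2,\ \sum_{k=1}^n\gamma_k^2\Bigr\}.
$$
In particular, $D_n\le C\log(en)\,D_n(0)$.

**Remark 5.** These bounds often determine the price without a direct calculation. They are derived in Appendix A.6.

### 3.5 Case studies

Table 1 lists four anchored convex classes. In every row $D_n\asymp D_n(0)$. The entries are verified in Appendix A.7.

**Table 1.** The price at a fixed $\Lambda\ge9$. Constants in the third row depend on $\alpha$ and on the constants in the assumed profile.

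| Class | Order of the price |
|---|---|
| Convex hull of an anchored $\{0,1\}$-valued class of VC dimension $V$, with $1\le V\le n$ | $V/n$ |
| Sums $\sum_{j\le d}f_j(x_j)$ on $[0,1]^d$, with $f_j(0)=0$ and $\mathrm{TV}(f_j)\le1$ | $d^2/n$ |
| Any anchored convex class with $\gamma_k\asymp k^{-\alpha}$, where $\alpha>0$ and $\alpha\ne1/2$ | $n^{-\min(1,2\alpha)}$ |
| Functions on $[0,1]$ with $f(0)=0$ and $\lvert f(s)-f(t)\rvert\le\lvert s-t\rvert^{1/2}$ | $1/n$ |

The last row shows why the box capacity is needed. For large $n$, that class satisfies
$$
\mathfrak R_n^2\ge\frac{c\log^2n}n,\qquad\frac1n\sum_{k\le n}\gamma_k^2\ge\frac{c\log n}n.
$$
Both upper bounds in Proposition 5 therefore overestimate its price.

## 4 Minimax Risk under Gaussian Noise

We now fix the observation model $Y=f(X)+\sigma\xi$, where $\xi$ is standard Gaussian and independent of $X$. Define
$$
R_n^{\rm fix}(\sigma)=\sup_{x\in\mathcal X^n}\inf_T\sup_{f\in F}\frac{\mathbb E\|T-f_x\|^2}n,
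\qquad
R_n^{\rm ran}(\sigma)=\inf_{\widehat f}\sup_{P,\,f\in F}\mathbb E\|\widehat f-f\|_P^2,
$$
where both estimators use $n$ observations.

### 4.1 A decomposition of the random-design risk

**Theorem 6.** Let $F$ be convex with $D_n<\infty$, and let $\sigma\ge0$.

1. We have $cR_n^{\rm fix}(\sigma)\le R_{2n}^{\rm ran}(\sigma)\le9R_n^{\rm fix}(\sigma)+24D_n/n$.
2. If $F$ is anchored, then $R_{2n}^{\rm ran}(\sigma)\ge D_n(0)/(32n)$.
3. If $|f-g|\le2\sigma$ pointwise for all $f,g\in F$, then $R_n^{\rm ran}(\sigma)\asymp R_n^{\rm fix}(\sigma)$ with universal constants.

**Corollary 7.** Let $F$ be convex and anchored, with $D_n\le\kappa D_n(0)<\infty$ and $\kappa\ge1$. For every $\sigma\ge0$, the two quantities
$$
R_{2n}^{\rm ran}(\sigma)\qquad\text{and}\qquad R_n^{\rm fix}(\sigma)+R_{2n}^{\rm ran}(0)
$$
are within a factor $C\kappa$ of each other.

**Remark 6.** Random-design regression separates into denoising at the observed inputs and extrapolating from exact values. The factor $\kappa$ is bounded for every class in Table 1 and can always be taken to be at most $C\log(en)$. Appendix B contains the proofs.

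### 4.2 Scope of the characterization

Theorem 4 is exact up to constants for reductions that must work under every observation model. A procedure designed for Gaussian noise is less constrained, and for such procedures our lower bound involves $D_n(0)$ in place of $D_n$. Lemma 2 does not cover the endpoint $\eta'=0$. We do not know whether $D_n\le CD_n(0)$ for every convex class, so Corollary 7 is not claimed with a universal constant. All our guarantees are in expectation.

## 5 Conclusion

We characterized the cost of converting in-sample regression guarantees into out-of-sample guarantees. For an anchored convex class the cost is of order $D_n/n$, and it is attained by convex projections and medians. For an arbitrary class, a median of three runs pays at most a constant times the squared Rademacher complexity. Threshold invariance at zero and optimal high-probability versions remain open.

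## Appendix A. Proofs for the Transfer Results

### A.1 Three auxiliary inequalities

Among three real numbers, at least two have absolute value no smaller than that of their median. Hence, for independent and identically distributed $r_1,r_2,r_3$,
$$
\mathbb E\operatorname{med}(r_1,r_2,r_3)^2\le\sum_{j<k}\mathbb E|r_jr_k|=3(\mathbb E|r_1|)^2. \tag{2}
$$

Next, let $K\subset\mathbb R^m$ be bounded, let $\psi$ be bounded on $K$, and let $a_i\ge0$. The contraction principle gives
$$
\mathbb E\sup_{u\in K}\Bigl\{\sum_i\varepsilon_ia_i|u_i|+\psi(u)\Bigr\}\le\mathbb E\sup_{u\in K}\Bigl\{\sum_i\varepsilon_ia_iu_i+\psi(u)\Bigr\}. \tag{3}
$$
To check this form, condition on all signs except $\varepsilon_i$ and collect the other terms in $H(u)$. Then
$$
\sup_{u,v}\{H(u)+H(v)+a_i(|u_i|-|v_i|)\}\le\sup_{u,v}\{H(u)+H(v)+a_i|u_i-v_i|\}.
$$
By symmetry in $u,v$, the last absolute value can be removed. Applying this to each coordinate proves (3).

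Finally, for $m\le n$, $x\in\mathcal X^m$ and $b\in\mathbb R^m$,
$$
\Phi(b):=\mathbb E\sup_{f\in F}\sum_i\varepsilon_ib_if(x_i)\le\sqrt{8n}\,\mathfrak R_n\|b\|. \tag{4}
$$
We use the repetition argument from the theory of type 2 spaces (see James, 1978). The function $\Phi$ is convex and even in each coordinate, so it is nondecreasing in each $|b_i|$. In particular, adding points cannot decrease an unnormalized Rademacher average.

Assume $\|b\|=1$ and repeat $x_i$ exactly $k_i=\lceil nb_i^2\rceil$ times. This gives at most $2n$ points. Splitting them into two groups shows that their unnormalized Rademacher average is at most $2n\mathfrak R_n$.

Let $\zeta_i$ be the sum of the signs attached to the copies of $x_i$. These variables are independent and symmetric. Khintchine's inequality with the constant of Szarek (1976) gives $\mathbb E|\zeta_i|\ge\sqrt{k_i/2}\ge\sqrt{n/2}\,|b_i|$. By Jensen's inequality,
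$$
2n\mathfrak R_n\ge\mathbb E\,\Phi(|\zeta_1|,\dots,|\zeta_m|)\ge\sqrt{n/2}\,\Phi(b),
$$
which is (4).

### A.2 The median of three

*Proof of Theorem 1.* Assume $\mathfrak R_n<\infty$. By (4) with $m=1$, differences of members of $F$ are uniformly bounded. Define the bounded deterministic function
$$
a(x)=\mathbb E|g_1(x)-f(x)|.
$$
Let $P_n$ be the empirical measure of the first sample. Then
$$
\|a\|_P^2=\mathbb E\,P(a|g_1-f|)\le\mathbb E\,P_n(a|g_1-f|)+\mathbb E\sup_{g\in F}(P-P_n)(a|g-f|).
$$
The first term is at most $\rho\|a\|_P$ by Cauchy–Schwarz. By symmetrization, (3) and (4), the second is at most
$$
\frac2n\,\mathbb E\sup_{g\in F}\sum_i\varepsilon_ia(X_i)g(X_i)\le\frac2n\sqrt{8n}\,\mathfrak R_n\sqrt n\,\|a\|_P\le6\mathfrak R_n\|a\|_P.
$$
Thus $\|a\|_P\le\rho+6\mathfrak R_n$. Apply (2) at each $x$ and integrate. ∎

### A.3 Threshold invariance

*Proof of Lemma 2.* The second inequality is immediate. For the first, take $x,w,b$ satisfying (1) with $b\ne0$, and put $\theta=1-\eta$.

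**Step 1: the correlated part of the fit.** Let $u(\varepsilon)$ be the projection of $w+\varepsilon b$ onto $F_x$. Define
$$
\bar u=\mathbb Eu,\qquad v=u-\bar u,\qquad d_i=\mathbb E[\varepsilon_iv_i].
$$
Centering cannot increase a second moment, so $\mathbb E\|\varepsilon b-v\|^2\le\eta\|b\|^2$. Expanding the square gives
$$
2\|b\|\|d\|\ge2\langle b,d\rangle\ge\theta\|b\|^2+\mathbb E\|v\|^2.
$$
Dropping the last term, or applying the arithmetic–geometric mean inequality, yields respectively
$$
\|d\|^2\ge\frac{\theta^2}4\|b\|^2,\qquad\|d\|^2\ge\theta\,\mathbb E\|v\|^2. \tag{5}
$$

**Step 2: random restriction.** Let $S$ contain each index independently with probability $p=\theta\eta'/2$. For fixed $S$, convexity gives $\mathbb E[u\mid\varepsilon_S]\in F_x$. Its restriction to $S$ lies in $F_{x_S}$. Therefore
$$
\operatorname{err}(S):=\mathbb E_\varepsilon\operatorname{dist}(\bar u_S+\varepsilon_Sd_S,F_{x_S})^2\le\sum_{i\in S}\mathbb E_\varepsilon\bigl(\mathbb E[v_i\mid\varepsilon_S]-\varepsilon_id_i\bigr)^2.
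$$
Expand $v_i=\sum_U\widehat v_i(U)\prod_{j\in U}\varepsilon_j$. Here $\widehat v_i(\emptyset)=0$ and $\widehat v_i(\{i\})=d_i$. By Parseval's identity, the $i$th summand is the sum of $\widehat v_i(U)^2$ over the sets $U\subseteq S$ that contain an index other than $i$. For any $U$ containing such an index, $\mathbb P(U\cup\{i\}\subseteq S)\le p^2$. Hence
$$
\mathbb E_S\operatorname{err}(S)\le p^2\,\mathbb E\|v\|^2\le p^2\|d\|^2/\theta.
$$

**Step 3: selection.** Using (5),
$$
\mathbb E_S\Bigl[\|d_S\|^2-\frac{\operatorname{err}(S)}{\eta'}\Bigr]\ge\Bigl(p-\frac{p^2}{\theta\eta'}\Bigr)\|d\|^2=\frac{\theta\eta'}4\|d\|^2\ge\frac{\theta^3\eta'}{16}\|b\|^2.
$$
Some $S$ attains this positive value. For that $S$, the triple $(x_S,\bar u_S,d_S)$ satisfies (1) at threshold $\eta'$, and $\|d_S\|^2\ge\theta^3\eta'\|b\|^2/16$. Taking the supremum over $x,w,b$ completes the proof. ∎

### A.4 Learning from inexact labels

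*Proof of Theorem 3.* Fix $f\in F$ and put $\rho^2=\mathbb E(Z-f(X))^2$. We may assume that $\rho$ and $D_n$ are finite.

**Step 1: an offset bound.** For $m\le n$, $x\in\mathcal X^m$ and $b\in\mathbb R^m$,
$$
\m\mathbb E\sup_{u\in F_x-f_x}\{2\langle\varepsilon b,u\rangle-\|u\|^2\}=\|b\|^2-\mathbb E\operatorname{dist}(f_x+\varepsilon b,F_x)^2\le\frac{\|b\|^2}{48}+D_n.
$$
Indeed, either the expected squared distance exceeds $\frac{47}{48}\|b\|^2$, or $\|b\|^2\le D_n$. Taking $b=12a$ and dividing by $24$ gives, for every $a\in\mathbb R^m$,
$$
\mathbb E\sup_{u\in F_x-f_x}\Bigl\{\langle\varepsilon a,u\rangle-\frac{\|u\|^2}{24}\Bigr\}\le\frac{\|a\|^2}8+\frac{D_n}{24}. \tag{6}
$$

**Step 2: one localized fit.** Fix a pilot function $h$ with $\|h-f\|_P<\infty$. Take $m$ labeled points $(X_i,Z_i)$ and $m-1$ further independent inputs $X_1',\dots,X_{m-1}'$. For a query $x$, set $X_m'=x$. Let $(v,v')$ minimize
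$$
\sum_{i=1}^m(v_i-Z_i)^2+\frac1{25}\sum_{i=1}^m\bigl(v_i'-h(X_i')\bigr)^2
$$
over the closed convex set $F_{(X_1,\dots,X_m,X_1',\dots,X_m')}$. Predict $g(x)=v_m'$, and define
$$
a(x)=\mathbb E|g(x)-f(x)|.
$$

For the analysis, draw $X_m'\sim P$ independently. Put $r_i=v_i-f(X_i)$ and $r_i'=v_i'-f(X_i')$, and let
$$
A=\frac1m\mathbb E\|r\|^2,\qquad A'=\frac1m\mathbb E\|r'\|^2.
$$
The minimizer is a projection in a weighted Euclidean norm. This projection is nonexpansive and fixes the evaluation vector of $f$, so
$$
A+\frac{A'}{25}\le\rho^2+\frac{\|h-f\|_P^2}{25}. \tag{7}
$$
The minimizer is unique, so it is equivariant under permutations of the $X_i'$. Consequently $\|a\|_P^2\le A'<\infty$, and
$$
\|a\|_P^2=\frac1m\mathbb E\sum_ia(X_i')|r_i'|. \tag{8}
$$

**Step 3: symmetrization.** The vector $(r,r')$ is a limit of evaluation vectors of functions in $F-f$. Thus (8) implies
$$
\begin{aligned}
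&\|a\|_P^2-\frac1m\mathbb E\sum_ia(X_i)|r_i|-\frac{A+A'}{24}\\
&\quad\le\frac1m\mathbb E\sup_{u\in F-f}\sum_i\Bigl[a(X_i')|u(X_i')|-a(X_i)|u(X_i)|-\frac{u(X_i)^2+u(X_i')^2}{24}\Bigr].
\end{aligned}
$$
The function $a$ is deterministic, and the right side involves no labels. Exchanging $X_i$ and $X_i'$ reverses the first difference and preserves the quadratic term. We may therefore insert random signs and split the supremum in two. By (3) and (6), the right side is at most
$$
\frac2m\mathbb E\sup_{u\in F-f}\sum_i\Bigl[\varepsilon_ia(X_i)u(X_i)-\frac{u(X_i)^2}{24}\Bigr]\le\frac{\|a\|_P^2}4+\frac{D_n}{12m}.
$$
Also, $\frac1m\mathbb E\sum_ia(X_i)|r_i|\le\frac14\|a\|_P^2+A$. Combining these bounds,
$$
\frac12\|a\|_P^2\le\frac{25}{24}\Bigl(A+\frac{A'}{25}\Bigr)+\frac{D_n}{12m}.
$$
Let $h^+$ be the pointwise median of three independent copies of $g$, all built with the pilot $h$. By (2) and (7),
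$$
\mathbb E\|h^+-f\|_P^2\le\frac{25}4\rho^2+\frac14\|h-f\|_P^2+\frac{D_n}{2m}. \tag{9}
$$

**Step 4: iteration.** Let $h_{-1}(x)$ be the midpoint of the range of $F$ at $x$. Definition 2 with one point gives $|h_{-1}-f|^2\le D_n$ everywhere. If $n<12$, return $h_{-1}$.

Otherwise, let $J=\lfloor\log_2(n/12)\rfloor$. For $j=0,\dots,J$, construct $h_j=h_{j-1}^+$ with $m=2^j$ and fresh data. This uses fewer than $12\cdot2^J\le n$ observations. Applying (9) conditionally on the earlier stages gives, by induction,
$$
\mathbb E\|h_j-f\|_P^2\le9\rho^2+2^{-j}D_n.
$$
Since $2^J>n/24$, the predictor $h_J$ has the claimed risk. ∎

### A.5 The price of random design

*Proof of Theorem 4, part 1.* Set aside $n-1$ observations as a reference sample. For each of $n$ further observations $(X_i,Y_i)$, insert it into a copy of the reference sample at an independent uniform position. Run $T$ with fresh internal randomness, and let $Z_i$ be its output at that position.

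Given the position, $T$ receives $n$ independent observations. Averaging over the position gives $\mathbb E(Z_i-f(X_i))^2\le\rho^2$. Given the reference sample, the pairs $(X_i,Z_i)$ are independent and identically distributed, with $X_i\sim P$. Apply Theorem 3 conditionally and take expectations. ∎

*Proof of Theorem 4, part 2.* The upper bound is part 1. For the lower bound, let $\eta=1/(272(\Lambda+1))$ and take $x\in\mathcal X^m$, $w$ and $b\ne0$ satisfying (1).

**Step 1: the instances.** For a sign vector $\varepsilon$, put $z=w+\varepsilon b$. Generate an observation by selecting each index $i\le m$ with probability $1/(4n)$ and returning $(x_i,z_i)$. With the remaining probability, return the anchor and the common value of $F$ there.

Let $G$ be the set of $\varepsilon$ for which $\operatorname{dist}(z,F_x)^2\le16\eta\|b\|^2$. Markov's inequality gives $\mathbb P(G)\ge15/16$. For $\varepsilon\in G$, choose a target $f^\varepsilon\in F$ with $\|f^\varepsilon_x-z\|^2<17\eta\|b\|^2$. Let $T$ return the responses. On each of these instances, its in-sample risk is less than
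$$
\rho^2:=\frac{17\eta\|b\|^2}{4n}.
$$

**Step 2: unobserved signs.** Fix a reduction. Calls to $T$ give it no additional information. Let $\widehat z_i$ be $\widehat f(x_i)$ truncated to $[w_i-|b_i|,w_i+|b_i|]$, and draw $\varepsilon$ uniformly.

Index $i$ is never selected with probability $(1-\frac1{4n})^{2n}\ge\frac12$. On this event the data are independent of $\varepsilon_i$. Hence $\mathbb E\|\widehat z-z\|^2\ge\frac12\|b\|^2$. Since $\|\widehat z-z\|^2\le4\|b\|^2$, the complement of $G$ contributes at most $\frac14\|b\|^2$. Truncation only reduces the error, so some $\varepsilon\in G$ satisfies $\mathbb E\|\widehat f_x-z\|^2\ge\frac14\|b\|^2$.

For this instance,
$$
\mathbb E\|\widehat f-f^\varepsilon\|_P^2\ge\frac1{4n}\Bigl(\frac12\mathbb E\|\widehat f_x-z\|^2-\|f_x^\varepsilon-z\|^2\Bigr)\ge\frac{\|b\|^2}{32n}-\rho^2.
$$
It follows that
$$
\tau_n(F,\Lambda)\ge\frac{\|b\|^2}{32n}-(\Lambda+1)\rho^2=\frac{\|b\|^2}{64n}.
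$$
Taking the supremum and applying Lemma 2 gives $\tau_n(F,\Lambda)\ge D_n(\eta)/(64n)\ge cD_n/(\Lambda n)$.

**Step 3: mean-zero noise.** To enforce $\mathbb E[Y\mid X]=f^\varepsilon(X)$, replace each response $z_i$, independently with probability $\delta$, by $z_i+(f^\varepsilon(x_i)-z_i)/\delta$. Let $T$ truncate the responses to a fixed interval containing all the original responses. For small $\delta$, its in-sample risk remains below $\rho^2$. The out-of-sample risk of any predictor is at least $(1-\delta)^{2n}$ times its risk under the original law. Letting $\delta\to0$ gives the same bound. ∎

### A.6 Comparison with classical complexities

*Proof of Proposition 5.* Suppose that $k\le n$ points are $\gamma$-shattered around $w$. Then $\sup_{u\in F_x}\langle a,u-w\rangle\ge\gamma\|a\|_1$ for every $a$. By separation, $F_x$ contains $w+[-\gamma,\gamma]^k$. This proves $k\gamma_k^2\le D_n(0)$.

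If $x,w,b$ satisfy (1), let $u$ be the projection of $w+\varepsilon b$ onto $F_x$. Cauchy–Schwarz gives
$$
\Phi(b)\ge\mathbb E\langle\varepsilon b,u-w\rangle\ge(1-\sqrt\eta)\|b\|^2.
$$
Together with (4), this yields $D_n\le Cn\mathfrak R_n^2$.

For the remaining bound, Lemma 2 allows us to work at $\eta=10^{-5}$. Take $x,w,b$ satisfying (1). After deleting zero coordinates and changing signs, all $b_i$ are positive. Choose $f^\varepsilon\in F$ with $\mathbb E\|f^\varepsilon_x-w-\varepsilon b\|^2\le2\eta\|b\|^2$. Call $i$ *missed* if $|f^\varepsilon(x_i)-w_i-\varepsilon_ib_i|>b_i/2$. Then
$$
\mathbb E\sum_{i\text{ missed}}b_i^2\le8\eta\|b\|^2.
$$
Let $I_\ell=\{i:2^\ell\le b_i<2^{\ell+1}\}$. Call a nonempty group *good* if its expected number of missed indices is at most $|I_\ell|/200$. The other groups contribute at most $800\cdot8\eta\|b\|^2\le\frac12\|b\|^2$ to $\|b\|^2$.

We claim that a good group of size $N$ contains at least $N/10$ points that are $2^{\ell-1}$-shattered. If $N\le2$, each index is unmissed under both of its signs for suitable $\varepsilon$, which suffices.

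Suppose $N\ge3$. By Markov's inequality, we can fix the signs outside the group so that at least $2^{N-1}$ patterns on the group miss at most $N/100$ of its indices. There are at most $2^{0.081N}$ sets of that size, so one of them is the missed set for at least $2^{0.919N-1}$ patterns. On its complement these patterns have at least $2^{0.9N-1}\ge2^{N/2}$ distinct restrictions, each realized with margin $2^{\ell-1}$ around $w$. Since $\sum_{j\le N/10}\binom Nj\le2^{0.47N}$, the Sauer–Shelah lemma proves the claim.

A good group therefore satisfies $|I_\ell|\le10\,\#\{k\le n:\gamma_k\ge2^{\ell-1}\}$. Summing over good groups,
$$
\frac12\|b\|^2\le10\sum_{k\le n}\ \sum_{\ell:\,2^\ell\le2\gamma_k}4^{\ell+1}\le C\sum_{k\le n}\gamma_k^2.
$$
The last assertion of the proposition follows from $\gamma_k^2\le D_n(0)/k$. ∎

### A.7 The case studies

By Theorem 4, it suffices to find the order of $D_n$.

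**Case 1: convex hulls of VC classes.** A shattered set gives $D_n(0)\ge V/4$. Taking a convex hull preserves Rademacher complexity, and $\mathfrak R_n\le C\sqrt{V/n}$ (Vershynin, 2018, Section 8.3). Proposition 5 gives $D_n\le CV$.

**Case 2: additive functions.** The range at $(1,\dots,1)$ is $[-d,d]$, so $D_n(0)\ge d^2$. For one component, sort the inputs and sum by parts. Its Rademacher sum is at most the largest absolute tail sum of $n$ signs, whose mean is at most $2\sqrt n$ by Doob's inequality. Thus $\mathfrak R_n\le2d/\sqrt n$ and $D_n\le Cd^2$.

**Case 3: power laws.** Both $\max_{k\le n}k\gamma_k^2$ and $\sum_{k\le n}\gamma_k^2$ have order $\max\{1,n^{1-2\alpha}\}$.

**Case 4: Hölder functions.** The point $1$ gives $D_n(0)\ge1$. For the upper bound, sort the inputs and put $\nabla u=(u_1,u_2-u_1,\dots,u_m-u_{m-1})$. This operator has norm at most $2$, and $\|\nabla u\|\le1$ on $F_x$. If (1) holds with $\eta=1/16$, then
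$$
\|b\|\le\bigl(\mathbb E\|\nabla(w+\varepsilon b)\|^2\bigr)^{1/2}\le1+\frac{\|b\|}2.
$$
Hence $D_n(1/16)\le4$, and Lemma 2 gives $D_n\le C$.

For the classical complexities, let $\phi(t)=\max\{0,\min(t,1-t)\}$. For arbitrary signs $s_{jk}$, put
$$
g_j(t)=2^{-j/2}\sum_{0\le k<2^j}s_{jk}\,\phi(2^jt-k).
$$
We have $|g_j(s)-g_j(t)|\le\min\{2^{-j/2},2^{j/2}|s-t|\}$. Summing two geometric series shows that $\frac17\sum_jg_j\in F$ for every finite set of levels. A single level gives $\gamma_k\ge ck^{-1/2}$.

Now use the grid $\{i/n:i\le n\}$. When $2^j\le n/4$, each tent $\phi(2^jt-k)$ is at least $1/4$ at no fewer than $n2^{-j-2}$ grid points. Optimizing the signs and applying Khintchine's inequality, each such level contributes at least $c\sqrt n$ to $n\mathfrak R_n$. Hence $\mathfrak R_n\ge c(\log n)/\sqrt n$ for large $n$. ∎

## Appendix B. Proofs for the Gaussian Results

We use two published results.

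- **Local entropy (Neykov, 2023).** There is a universal $c_*>1$ with the following property. For a compact convex $K\subset\mathbb R^n$, let $M(t)$ be the largest size of a $t/c_*$-separated subset of $K$ lying within distance $t$ of some point of $K$. The minimax squared Euclidean risk over $K$ under $N(0,\sigma^2I)$ noise is at most $C\sup\{t^2:t^2\le\sigma^2\log M(t)\}$.
- **Birgé's lemma (Massart, 2007, Corollary 2.18).** If $M\ge2$ distributions have pairwise Kullback–Leibler divergences at most $\frac12\log M$, then every test between them errs with probability at least $1/(2e+1)$ under one of them.

*Proof of Theorem 6, part 1.* The upper bound follows from Theorem 4 applied to nearly minimax fixed-design estimators.

For the lower bound, assume $\sigma>0$, since $R_n^{\rm fix}(0)=0$. Fix $x\in\mathcal X^n$ with positive normalized minimax risk $R(x)$. The set $F_x$ is compact because $D_n<\infty$. The local entropy bound provides $t>0$ and $M\ge2$ points of $F_x$, separated by $t/c_*$ and lying in a ball of radius $t$, such that
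$$
c\,nR(x)\le t^2\le\sigma^2\log M.
$$
Shrink these points toward the center by the factor $1/4$, and approximate them by evaluation vectors of members of $F$. The resulting vectors have mutual distances between $t/(5c_*)$ and $t/\sqrt2$.

Let $P=\frac1n\sum_i\delta_{x_i}$. With $2n$ observations, the divergence between targets $f$ and $g$ is $\|f_x-g_x\|^2/\sigma^2\le\frac12\log M$. Birgé's lemma, applied to the test that selects the target nearest to $\widehat f$, gives $R_{2n}^{\rm ran}(\sigma)\ge ct^2/n\ge cR(x)$. Take the supremum over $x$. ∎

*Proof of Theorem 6, part 2.* Take $x,w,b$ satisfying (1) with $\eta=0$ and all $b_i\ne0$. Each vector $w+\varepsilon b/2$ lies in the interior of $F_x$. By convexity, it is therefore the evaluation vector of some $f^\varepsilon\in F$.

Use the input law of Appendix A.5 and a uniform $\varepsilon$. Each index is unobserved with probability at least $1/2$, and its sign is then independent of the data. The Bayes risk is at least
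$$
\sum_i\frac1{4n}\cdot\frac12\cdot\frac{b_i^2}4=\frac{\|b\|^2}{32n}.
$$
Take the supremum over $x,w,b$. ∎

*Proof of Theorem 6, part 3.* The case $\sigma=0$ is trivial. Part 1 gives $R_n^{\rm ran}(\sigma)\ge R_{2n}^{\rm ran}(\sigma)\ge cR_n^{\rm fix}(\sigma)$.

Conversely, let $h(x)$ be the midpoint of the range of $F$ at $x$, so that $|f-h|\le\sigma$. Given a query $x$, draw an artificial response uniformly from $[h(x)-\sigma,h(x)+\sigma]$. Insert this pair at a uniform position among $n-1$ observations. Return the value fitted there by a nearly minimax fixed-design estimator.

The density of the artificial response is at most $e^2\sqrt{2\pi}/2<10$ times that of $N(f(x),\sigma^2)$. The out-of-sample risk is thus at most ten times the risk obtained with a genuine response, which is the in-sample risk. Hence $R_n^{\rm ran}(\sigma)\le10R_n^{\rm fix}(\sigma)$. ∎

*Proof of Corollary 7.* Put $B=R_n^{\rm fix}(\sigma)+D_n(0)/n$. Parts 1 and 2 of Theorem 6, applied at noise levels $\sigma$ and $0$, place both quantities between $cB$ and $C\kappa B$. ∎
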